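# A Pigeonhole Proof of the Regret Bound for Self-Learning Experts under a Per-Round Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The M-LCB algorithm of Latypov, Suvorikova, Kroshnin, Gasnikov and Dorn trains $M$ out of $K$ self-learning experts in each round and deploys one of them. Their main theorem turns expert regret $\tilde O(T^\alpha)$ into anytime regret $\tilde O(\sqrt{KT/M}+(K/M)^{1-\alpha}T^\alpha)$. We give a simpler proof, for the same algorithm and with explicit constants. One application of the pigeonhole principle shows that the $j$-th worst round costs at most the confidence width after $Mj/(2K)$ updates. Summing over $j$ gives the theorem. As a complement, we prove the accompanying lower bound by counting, with bounded losses and no information theory.

## 1 Introduction

Suppose that a service keeps $K$ models, can afford to train $M$ of them per request, and must answer each request with a single one. Latypov et al. [1] propose training the $M$ models with the smallest lower confidence bounds and deploying, among those, the one with the smallest upper confidence bound. Their main result [1, Theorem 1] gives this rule the regret rate of a pool of $K/M$ models trained one at a time.

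Their proof, the only earlier one we know of, works with cumulative sums. It splits the regret according to whether the best expert is trained, averages one part over the training set, splits that part again, regroups by expert, and obtains the factor $K/M$ from a concavity inequality. We obtain this factor directly: any $j$ rounds contain $Mj$ updates, and there are only $K$ experts to receive them. The contributions are the following.

- **A short proof of the main theorem.** One deterministic counting lemma replaces the decomposition, the averaging, the regrouping and the concavity step. The only other tool is the Azuma–Hoeffding inequality.
- **A slightly stronger statement.** The constants are explicit, and only the best expert has to obey its regret guarantee.
- **An elementary lower bound.** One noiseless construction proves [1, Theorem 2] for all $\alpha\in[0,1]$. This part is independent of the main proof.

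### 1.1 Related works

**Self-learning experts.** The model, the algorithm and both rates are due to [1]. We also use their observation that, when the best expert is left out, every trained expert has a lower confidence bound at least as small as its own. Earlier, [2] used convergence rates as confidence widths, with one update per round.

**Model selection.** The smoothing wrapper goes back to [3]. The work [4] runs UCB over base bandit algorithms, one per round, and already requires only one of them to satisfy its advertised bound.

**Sorting confidence widths.** Bounding regret by ordering the rounds and counting the expensive ones is a known technique. It underlies the eluder-dimension analysis of Russo and Van Roy [5] and the passage from Uniform-PAC bounds to regret in [6]. Our contribution is the count that makes it work for the two selection rules of M-LCB.

**Lower bounds.** The lower bound in [1] combines the limited-advice argument of [7] with heavy-tailed bandits [8]. For $\alpha=1$ it uses the standard device of hiding one good arm among many. We use a rescaled, noiseless form of that device for every $\alpha$.

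## 2 Problem Setup

This section recalls the model of [1]: the protocol, the objective, and the guarantee offered by the experts.

### 2.1 Procedure protocol

There are $K$ experts and a budget $1\le M\le K$. In round $t$, expert $k$ holds a decision $u_k^t$ in a subset $\mathbf U_k$ of the decision space $\mathbf U$. Rounds $t=1,2,\dots$ run as follows.

> 1. The meta-procedure picks a training set $S_t\subseteq[K]$ of at most $M$ experts and a decision $u^t\in\mathbf U$.
> 2. An outcome $\xi^t$ is drawn, and the meta-procedure pays $\ell(u^t,\xi^t)$.
> 3. For each $k\in S_t$, the loss $\ell(u_k^t,\xi^t)$ is observed and expert $k$ is updated.

As in [1], each expert gets one warm-start update before play begins. We call this round $0$ and set $S_0=[K]$.

### 2.2 Regret

**Assumption 1 (Stochastic bounded losses).** The loss $\ell$ takes values in $[0,1]$. Each outcome has law $D$ and is independent of everything that precedes it.

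Write $L(u)=\mathbb E_{\xi\sim D}\,\ell(u,\xi)$ and $L_k^\star=\min_{u\in\mathbf U_k}L(u)$. Fix an expert $k^\star$ minimizing $L_k^\star$, and put $L^\star=L_{k^\star}^\star$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\ell(u^t,\xi^t)-TL^\star .$$

### 2.3 Self-learning experts

For $t\ge1$, the training rounds, update count and running loss of expert $k$ are
$$I_k(t)=\{0\le\tau<t:k\in S_\tau\},\qquad n_k^t=|I_k(t)|,\qquad L_k(t)=\frac1{n_k^t}\sum_{\tau\in I_k(t)}\ell(u_k^\tau,\xi^\tau).$$
Thus $1\le n_k^t\le t$. Each expert comes with a known deterministic function $U_k\ge0$.

**Assumption 2 (Anytime regret bound for expert $k$).** For every $\eta\in(0,1)$,
$$\mathbb P\Big(\forall t\ge1:\ n_k^t\big(L_k(t)-L_k^\star\big)\le U_k(n_k^t,\eta)\Big)\ge1-\eta .$$

## 3 The M-LCB algorithm

**Definition 1 (UCB and LCB).** Fix $\delta\in(0,1)$ and $0<\delta_{\rm arm}\le\delta/2$. Let $\delta_n=\delta/(3.5Kn^2)$ and $H(n,\eta)=\sqrt{2\log(1/\eta)/n}$. With $n=n_k^t$, set
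$$\mathrm{LCB}_k(t)=L_k(t)-\frac{U_k(n,\delta_{\rm arm})}{n},\qquad \mathrm{UCB}_k(t)=L_k(t)+H(n,\delta_n).$$

**Assumption 3 (Smoothing wrapper).** A map $\upsilon$ is given that sends each nonempty list of decisions $(v_1,\dots,v_n)$ to a distribution on $\mathbf U$ under which the mean of $L$ is at most $\frac1n\sum_i L(v_i)$.

In round $t\ge1$, M-LCB makes the following choices, breaking ties arbitrarily.

> 1. $S_t$ consists of the $M$ experts with the smallest $\mathrm{LCB}_k(t)$.
> 2. The advisor $i_t$ minimizes $\mathrm{UCB}_k(t)$ over $k\in S_t$.
> 3. The decision $u^t$ is drawn from $\upsilon\big((u_{i_t}^\tau)_{\tau\in I_{i_t}(t)}\big)$.

The choice $\delta_{\rm arm}=\delta/(2K)$ gives exactly Algorithm 1 of [1].

## 4 Regret bounds

We measure the cost of round $t$ by
$$g_t:=\mathrm{UCB}_{i_t}(t)-\mathrm{LCB}_{k^\star}(t).$$
The following lemma uses only the two selection rules, so it holds for every sequence of losses.

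**Lemma 1 (The $j$-th worst round).** Let $w$ be a non-increasing function on $(0,\infty)$ such that $\mathrm{UCB}_k(t)-\mathrm{LCB}_k(t)\le w(n_k^t)$ for all $k\in[K]$ and $t\in[T]$. Then, for each $j\in[T]$, the $j$-th largest of $g_1,\dots,g_T$ is at most $w\big(\frac{Mj}{2K}\big)$.

Summing over $j$ yields the main theorem.

**Theorem 1 (Convergence rates).** Let Assumptions 1 and 3 hold, and let Assumption 2 hold for $k^\star$. Suppose that $\alpha\in(0,1]$ and $U_k(n,\delta_{\rm arm})\le Cn^\alpha$ for all $k$ and $n\ge1$. Then, with probability at least $1-\delta$, M-LCB satisfies, simultaneously for all $T\ge1$,
$$\mathrm{Reg}(T)\le 6\sqrt{\frac{KT}{M}\log\frac{3.5KT^2}{\delta}}+\frac{2C}{\alpha}\Big(\frac KM\Big)^{1-\alpha}T^\alpha .$$

Apart from the trivial case $K=T=1$, the logarithm is at most $4\log(KT/\delta)$. Hence, if $U_k(n,\eta)=O(n^\alpha c(\eta))$, we recover [1, Theorem 1]:
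$$\mathrm{Reg}(T)=O\left(\sqrt{\frac{KT}{M}\log\frac{KT}{\delta}}+\Big(\frac KM\Big)^{1-\alpha}T^\alpha\,c(\delta_{\rm arm})\right).$$

**Remark 1 (On the confidence level).** The statement in [1] writes the last factor as $c(\delta)$. The widths summed in its proof contain $U_k(n,\delta/(2K))$, so the factor established there is $c(\delta/(2K))$, as here. Appendix A.2 shows that this reading is necessary when $\delta_{\rm arm}=\delta/(2K)$. Theorem 1 also permits $\delta_{\rm arm}=\delta/2$, which removes $K$ from this factor.

We next turn to the lower bound. As in [1, Appendix D], each expert here solves a bandit problem, and only the losses of played arms are observed.

**Definition 2 ($\alpha$-hard class, after [1]).** A class of stochastic online learning problems is *$\alpha$-hard* if there is $c>0$ such that, at every horizon $T\ge1$, every algorithm has worst-case expected regret at least $cT^\alpha$ on the class.

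**Theorem 2 (Lower bound).** Let $\alpha\in[0,1]$ and $\gamma=\max\{\alpha,\frac12\}$. There is an $\alpha$-hard class $\mathcal F_\alpha$ of bandit problems with losses in $[0,1]$ such that, whenever $K\le MT$, all expert algorithms and meta-procedures satisfy
$$\sup_{f_1,\dots,f_K\in\mathcal F_\alpha}\mathbb E\,\mathrm{Reg}(T)\ge\frac1{20}\left(\sqrt{\frac{KT}{M}}+\Big(\frac KM\Big)^{1-\alpha}T^\alpha\right),$$
where $f_k$ is the problem of expert $k$. Moreover, a single expert algorithm satisfies Assumption 2 on all of $\mathcal F_\alpha$ with $U_k(n,\eta)=n^\gamma$.

The hypothesis of [1, Theorem 2], that $\sqrt{K\log K/(MT)}$ be sufficiently small, implies $K\le MT$. Theorem 2 therefore contains that result.

**Proof idea.** Hide one zero-loss arm among at least $4MT$ otherwise identical arms. With probability at least one half, it is never played.

### 4.1 Comparison with existing results

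Both proofs of Theorem 1 use Azuma–Hoeffding with a union bound, and both end by summing a power. Table 1 lists the differences.

| Step | Proof in [1] | This paper |
|---|---|---|
| Confidence statements about $L_k^\star$ | Two-sided, for all $K$ experts | One-sided, for $k^\star$ |
| From selection rules to widths | Two nested decompositions, averaging over $S_t$, regrouping by expert | One pigeonhole count |
| Eliminating the update counts | Concavity inequality | Not needed |
| Lower bound | Heavy-tailed family, KL chain rule, Pinsker's inequality, three ranges of $\alpha$ | One counting argument |

*Table 1: Ingredients of the two analyses.*

For $\frac12<\alpha<1$, the hard instances of [1] have losses outside $[0,1]$, so Theorem 1 does not apply to them. Ours satisfy Assumptions 1 and 2. For $\alpha\ge\frac12$, the two theorems thus match up to logarithms under the same hypotheses.

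## 5 Proofs

**Organization.** We prove Lemma 1 and then Theorem 1. The Azuma–Hoeffding inequality is recalled, with its proof, as Lemma 2 in Appendix B. Theorem 2 is proved in Appendix A.1.

**Proof of Lemma 1.** Label each update $(t,k)$, where $k\in S_t$, with a pair $(k,h)$: take $h=k^\star$ if $k^\star\in S_t$, and $h=k$ otherwise. Either way, $h\in S_t$ and $\mathrm{LCB}_h(t)\le\mathrm{LCB}_{k^\star}(t)$. Since $i_t$ has the smallest UCB in $S_t$,
$$g_t\le \mathrm{UCB}_h(t)-\mathrm{LCB}_h(t)\le w(n_h^t).$$

The $j$ rounds with the largest $g_t$ contain $Mj$ updates, and there are at most $2K$ labels. No label occurs twice in a round, so some label $(k,h)$ occurs in at least $Mj/(2K)$ of these rounds. Let $t$ be the last of them. Expert $h$ was trained in all the earlier ones and at the warm start, so $n_h^t\ge Mj/(2K)$. Hence $g_t\le w(Mj/(2K))$, and the $j$-th largest value is at most $g_t$. $\square$

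**Proof of Theorem 1.** Let $\mathcal G_t$ be generated by everything that precedes the draws of $u^t$ and $\xi^t$, including $S_t$, $i_t$ and the decisions $u_k^t$. Given $\mathcal G_t$, the loss of expert $k$ has mean $L(u_k^t)$. Let $\mu_t$ denote the conditional mean of the deployed loss $\ell(u^t,\xi^t)$.

*Concentration.* Apply Azuma–Hoeffding, at every sample size $n$ with level $\delta_n$, to the training losses of each expert and to the deployed losses. Since $\delta_n^4\le\delta_n/2$ and $\sum_n\delta_n\le\delta/(2K)$, the total failure probability is at most $(K+1)\sum_n\delta_n^4\le\delta/2$. The bound of Assumption 2 for $k^\star$ fails with probability at most $\delta_{\rm arm}\le\delta/2$. So, with probability at least $1-\delta$, for all $k$, $t$ and $T$,
$$\frac1{n_k^t}\sum_{\tau\in I_k(t)}L(u_k^\tau)\le\mathrm{UCB}_k(t),\qquad \sum_{s=1}^T\big(\ell(u^s,\xi^s)-\mu_s\big)\le\sqrt{2T\Lambda_T},\qquad \mathrm{LCB}_{k^\star}(t)\le L^\star,$$
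where $\Lambda_T=\log(1/\delta_T)=\log(3.5KT^2/\delta)$. On this event, Assumption 3 gives $\mu_t\le\mathrm{UCB}_{i_t}(t)$. Thus $\mu_t-L^\star\le g_t$, and
$$\mathrm{Reg}(T)\le\sqrt{2T\Lambda_T}+\sum_{t=1}^Tg_t\qquad\text{for all }T\ge1 .$$

*Summation.* Fix $T$. Since $n_k^t\le T$ for $t\le T$, Lemma 1 applies with $w(x)=\sqrt{2\Lambda_T/x}+Cx^{\alpha-1}$. Therefore
$$\sum_{t=1}^Tg_t\le\sum_{j=1}^Tw\Big(\frac{Mj}{2K}\Big)\le\int_0^Tw\Big(\frac{Mx}{2K}\Big)\,dx=4\sqrt{\frac{KT\Lambda_T}{M}}+\frac C\alpha\Big(\frac{2K}{M}\Big)^{1-\alpha}T^\alpha .$$
Adding $\sqrt{2T\Lambda_T}\le2\sqrt{KT\Lambda_T/M}$ completes the proof. $\square$

## 6 Limitations and Future Work

The rates proved here are those of [1], and the functions $U_k$ must still be known. Like [1, Theorem 1], our theorem uses one envelope $Cn^\alpha$ for the whole pool. We do not revisit the expert-dependent constants, variance-adaptive intervals or multiple-play extension of [1].

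Theorem 2 asserts the existence of a hard class, as does its counterpart in [1]. Our class allows any finite number of arms, whereas theirs has two arms when $\alpha<1$. For $\alpha<\frac12$, both proofs reuse the class built for $\alpha=\frac12$. Neither determines the minimax rate when the experts actually achieve regret $O(n^\alpha)$ with $\alpha<\frac12$.

## Appendix A. Lower Bounds

This appendix proves Theorem 2 and justifies Remark 1. The proof of Theorem 1 uses neither.

### A.1 Proof of Theorem 2

In each round, every trained expert plays one of its arms and the meta-procedure deploys one arm. We allow the deployed arm to be arbitrary and all observations to be shared, which covers the protocol of [1, Appendix D]. At most $M+1\le2M$ arms are played per round.

**The class.** Let $\mathcal F_\alpha$ contain, for every $N\ge1$, the $N$-armed problems in which all arms have the constant loss $N^{\gamma-1}$, except for at most one arm with loss $0$.

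Consider the algorithm that tries the arms in order and keeps the zero arm if it finds one. Its regret after $n$ steps is $0$ if there is no zero arm, and at most $\min\{n,N\}N^{\gamma-1}\le n^\gamma$ otherwise. This proves the last claim of the theorem.

**The count.** Give each expert $N=\lceil4MT/K\rceil\le5MT/K$ arms. Choose one of the $KN\ge4MT$ arms uniformly at random to be the zero arm. Then $L^\star=0$ and the regret is nonnegative.

Fix the internal randomness of all the algorithms, and consider their run on the instance with no zero arm. It plays at most $2MT$ arms in $T$ rounds. With probability at least $\frac12$, the chosen arm is not among them. In that case the actual run receives the same feedback round by round, makes the same choices, and pays $N^{\gamma-1}$ in every round. Averaging over the internal randomness, some position of the zero arm gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac T2N^{\gamma-1}\ge\frac T{10}\Big(\frac K{MT}\Big)^{1-\gamma}=\frac1{10}\max\left\{\sqrt{\frac{KT}M},\ \Big(\frac KM\Big)^{1-\alpha}T^\alpha\right\},$$
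where the equality uses $K\le MT$. This implies the stated bound. The case $K=M=1$, with the expert's own arm deployed, shows that $\mathcal F_\alpha$ is $\alpha$-hard. $\square$

### A.2 The confidence level in Remark 1

Take $M=1$, $K\ge8$, $\alpha\in(\frac12,1)$, $c(\eta)=\log(1/\eta)$ and $U_k(n,\eta)=n^\alpha c(\eta)$. Run M-LCB with $\delta_{\rm arm}=\delta/(2K)$, and put
$$C=c(\delta_{\rm arm}),\qquad \Delta=C\big[(2T/K)^{\alpha-1}-(T/2)^{\alpha-1}\big],$$
where $T\ge K$ is large enough that $\Delta\le1$. Let expert $1$ always have loss $0$, and let all others always have loss $\Delta$. Assumption 2 holds trivially.

Suppose that expert $1$ is selected in more than $T/2$ of the first $T$ rounds, and let $t$ be the last such round. Then $n_1^t>T/2$, while some $k\ne1$ has $n_k^t\le1+\frac{T}{2(K-1)}\le\frac{2T}K$. Hence
$$\mathrm{LCB}_k(t)\le\Delta-C(2T/K)^{\alpha-1}=-C(T/2)^{\alpha-1}<\mathrm{LCB}_1(t),$$
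contradicting the selection rule. Therefore
$$\mathrm{Reg}(T)\ge\frac{\Delta T}2\ge\frac{1-2^{\alpha-1}}4\,K^{1-\alpha}T^\alpha\,c\Big(\frac\delta{2K}\Big).$$
Letting $T\to\infty$ and then $K\to\infty$ shows that, for this value of $\delta_{\rm arm}$, the factor $c(\delta/(2K))$ cannot be replaced by a constant multiple of $c(\delta)$.

## Appendix B. Auxiliary results

We use the Azuma–Hoeffding inequality in its standard form for adaptively chosen rounds.

**Lemma 2 (Azuma–Hoeffding).** Let $(\mathcal G_t)_{t\ge0}$ be a filtration, let $b_t\in\{0,1\}$ be $\mathcal G_t$-measurable, and let $X_t\in[0,1]$ be $\mathcal G_{t+1}$-measurable. Put
$$N_t=\sum_{\tau<t}b_\tau,\qquad Z_t=\sum_{\tau<t}b_\tau\big(X_\tau-\mathbb E[X_\tau\mid\mathcal G_\tau]\big).$$
For every $n\ge1$ and $\eta\in(0,1)$,
$$\mathbb P\big(\exists t:\ N_t=n,\ Z_t>nH(n,\eta)\big)\le\eta^4 .$$
The same bound holds with $-Z_t$ in place of $Z_t$.

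**Proof.** Hoeffding's lemma [9] states that $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$. Applied conditionally, it shows that $\exp(\lambda Z_t-\lambda^2N_t/8)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality [10], such a process ever reaches a level $a$ with probability at most $1/a$. For $\lambda=4H(n,\eta)$, on the stated event it exceeds $\exp(2nH(n,\eta)^2)=\eta^{-4}$. For $-Z_t$, replace $X_t$ by $1-X_t$. $\square$

Section 5 uses the bound on $-Z_t$ with $b_t=\mathbf 1\{k\in S_t\}$ and $X_t=\ell(u_k^t,\xi^t)$. It uses the bound on $Z_t$ with $b_0=X_0=0$ and, for $t\ge1$, $b_t=1$ and $X_t=\ell(u^t,\xi^t)$.
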